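# Unlearnable information in POMDPs, and least uncertain deterministic environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $m$ turns, a POMDP can be replaced by an equivalent one whose only randomness is its initial state. This paper asks how much of that state must stay unknown to the agent, however it acts. It determines the least possible entropy of the initial state to within $1.23$ bits, for every POMDP and every $m$. For ergodic Markov decision processes, it then shows that the unlearnable part of this entropy grows as $\sqrt m$, grows as $\log m$, or is bounded. The case depends on whether a fastest-learning agent can control the variance of its surprise, only its third moment, or neither, and the leading constants are explicit. For general POMDPs, distinguishing bounded from linear growth is undecidable.

## 1 Introduction

Armstrong (2018) showed that all the randomness of a POMDP, over finitely many turns, can be moved into its initial state. Learning then means finding out about that state. But his initial state records the outcome of every action that might be taken, and an agent sees only a few of those outcomes.

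Is this surplus necessary? We allow any deterministic environment that a single agent cannot tell from the original, and ask how much of its initial state the best agent fails to learn. This *unlearnable information* is also what many agents sharing the environment can learn beyond what one can, minimised over all the counterfactual structures that the environment could have.

Theorem 1 gives the answer to within $1.23$ bits, whatever the horizon and the numbers of states, actions and observations. Theorem 2 finds its growth in ergodic environments. Theorem 3 shows that no effective classification covers all POMDPs.

For one turn, minimising the initial entropy is the minimum entropy coupling problem. There, the lower bound of Theorem 1 is due to Compton et al. (2023) and Shkel and Yadav (2023). The upper bound is the analysis by Compton et al. of the greedy coupling of Kocaoglu et al. (2017). Applying that result to whole trajectories does not produce an environment, since early observations could then depend on later actions. Theorem 1 shows that causality can be imposed with the same error term, once the lower bound ranges over adaptive policies.

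The closest work on several turns is a recent preprint (arXiv:2612.27484). It defines the least initial entropy for repeated uses of a channel, calls it the seed entropy, and gives an exact two-use value and a three-use construction. Theorems 1 and 2 cover every finite memoryless channel and every number of uses. The learnable information below is the strategic entropy of Neyman and Okada (2000), with the environment as the player.

## 2 Setup and notation

An environment $\mu=(\mathcal S,\mathcal A,\mathcal O,T,O,T_0)$ is a finite POMDP without rewards. It is *deterministic* if its transitions $T$ and observations $O$ are, so that only the initial state $s_0\sim T_0$ is random.

For a history $h=o_0a_1o_1\dots a_to_t$ of length $t$, let $\mu(h)$ be the probability of its observations when its actions are taken. Thus $\sum_o\mu(o)=1$, and

$$\sum_o\mu(hao)=\mu(h)\qquad\text{for every }h\text{ and }a.\tag{1}$$

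Environments with the same actions and observations are *$m$-equivalent* if these numbers agree for all histories of length at most $m$.

Call the histories of length $m$ *leaves*. For a deterministic policy $\pi$, let $\mathcal H(\pi)$ be the set of leaves whose actions agree with $\pi$. Under $\pi$, the final history $h_m$ equals $h\in\mathcal H(\pi)$ with probability $\mu(h)$. Deterministic policies suffice for all the maxima below.

The *surprise* of a history is $\iota(h)=-\ln\mu(h)$. Entropies are in nats unless bits are mentioned. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 3 Learnable and unlearnable information

### 3.1 Response trees

**Definition 1 (Response tree).** A response tree $\tau$ is a prefix-closed set of histories of length at most $m$. It contains exactly one history of length $0$. For each non-leaf $h\in\tau$ and each action $a$, it contains exactly one $hao$.

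Armstrong's environment policies draw the initial state, and independently the outcome of every transition and observation on every turn. Each one determines a response tree, so $\mu$ has a random response tree. His $m$-counterfactual equivalence asks that the probabilities $\mathbb P(h^1,\dots,h^n\in\tau)$ agree. Taking the $h^i$ to be the leaves of a given tree shows that this is equality of the laws of $\tau$. So $\tau$ is exactly what agents sharing the environment can discover between them.

Every law on response trees comes from a deterministic environment. Its states are the pairs $(\tau,h)$ with $h\in\tau$. It starts at the root of a random $\tau$, displays the last observation of $h$, and follows $\tau$ until it reaches a leaf, where it stays. This environment is $m$-equivalent to $\mu$ exactly when

$$\mathbb P(h\in\tau)=\mu(h)\qquad\text{for all }h\text{ of length at most }m.\tag{2}$$

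### 3.2 Unlearnable information

**Definition 2 (Unlearnable information).** Let $I_m$ be the least entropy of $s_0$ among deterministic environments $m$-equivalent to $\mu$. The learnable and unlearnable information of $\mu$ are

$$L_m=\max_\pi\mathbb E_\pi\,\iota(h_m),\qquad D_m=I_m-L_m.$$

The names are justified by:

**Proposition 1.** *In any deterministic environment $m$-equivalent to $\mu$, the largest mutual information between $s_0$ and $h_m$ that a policy can achieve is $L_m$. Hence $D_m$ is the minimum of $H(s_0\mid h_m)$ over these environments and all policies. Also, $I_m$ is the least entropy of the response tree among all environments $m$-equivalent to $\mu$.*

*Proof.* Let $\nu$ be such a deterministic environment. If the initial state $s$ can produce $h$, Bayes' rule gives

$$\nu(s\mid h)=\nu(s)/\mu(h).\tag{3}$$

So the mutual information under $\pi$ is $\mathbb E_\pi\iota(h_m)$.

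In a deterministic environment $\tau$ is a function of $s_0$, so $H(\tau)\le H(s_0)$. The construction above achieves equality for any law satisfying (2). These laws form a non-empty compact set, so the minimum is attained. ∎

## 4 Examples

In the first three examples, the state is the latest observation, and each of two actions draws the next observation from a fixed distribution. The values of $D_m$ will follow from Theorem 2.

First let the actions toss coins with entropies $H_0>H_1>0$. Then $L_m=mH_0$. Along any one path, the response tree records a fresh toss of both coins on every turn. So a *counterfactually* equivalent deterministic environment leaves at least $mH_1$ unlearnt. Yet $D_m=O(1)$: some equivalent deterministic environment reveals all but a bounded part of its initial state.

Next take the pair of distributions of Meshalkin (1959),

$$\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14\right)\quad\text{and}\quad\left(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18\right).$$

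Every policy learns two bits per turn on average. But the surprise, in bits, has variance $0$ under one action and $1$ under the other. Here $D_m\sim2\varphi(0)\sqrt m$ bits.

Now give one action a single outcome of probability $1/4$ and twelve of probability $1/16$. Give the other six outcomes of probability $1/8$ and eight of probability $1/32$. In bits, both surprises have mean $7/2$ and variance $3/4$. Their third central moments are $-3/4$ and $3/4$. Here $D_m=\frac23\varphi(1)\ln m+O(1)$ bits.

Finally, let the first action be irreversible. One choice yields a fair bit on every turn. The other tosses a fair coin, and thereafter yields two fair bits per turn after heads and nothing after tails. Both have expected surprise $m$ bits. Theorem 1 gives $I_m=3m/2+O(1)$ bits, so a third of the initial information is unlearnable.

## 5 Least uncertain deterministic environment

Define

$$V_m(r)=\max_\pi\mathbb P_\pi\big(\iota(h_m)>r\big),\qquad G_m=\int_0^\infty V_m(r)\,dr.$$

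Taking the maximum outside the integral would give $L_m$. The main result says that exchanging these two operations accounts for the unlearnable information, up to a universal constant.

**Theorem 1.** *For every environment and every $m$,*

$$G_m\le I_m\le G_m+\frac{1+\ln2}{2}.$$

*The additive constant is less than $1.23$ bits.*

*Proof.* Let $\nu$ be deterministic and $m$-equivalent to $\mu$. By (3), $-\ln\nu(s_0)\ge\iota(h_m)$ almost surely under every policy. The law of $s_0$ does not depend on the policy, so $\mathbb P(-\ln\nu(s_0)>r)\ge V_m(r)$. Integrating gives the lower bound.

For the upper bound, call a non-negative function $w$ on histories of length at most $m$ a *flow* if it satisfies (1). Its mass is $|w|=\sum_ow(o)$, and

$$|w|=\sum_{h\in\mathcal H(\pi)}w(h)\qquad\text{for every deterministic }\pi.\tag{4}$$

The indicator $\mathbf 1_\tau$ of a response tree is a flow of mass $1$.

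Backward induction gives the duality

$$\max_\tau\ \min_{\text{leaves }h\in\tau}w(h)=\min_\pi\ \max_{h\in\mathcal H(\pi)}w(h).\tag{5}$$

Indeed, every tree shares a leaf with every $\mathcal H(\pi)$, which gives $\le$. For the converse, put $v=w$ on leaves, $v(h)=\min_a\max_ov(hao)$ elsewhere, and $v^*=\max_ov(o)$. A tree choosing maximising observations has $v\ge v^*$ throughout. A policy choosing minimising actions has $v\le v^*$ throughout.

Start with $w_1=\mu$. While $|w_i|>0$, let $p_i$ be the value of (5) for $w_i$, let $\tau_i$ attain it, and put

$$w_{i+1}=w_i-p_i\mathbf 1_{\tau_i}.$$

By (4) and (5), $p_i>0$. The function $w_{i+1}$ satisfies (1) and is non-negative on leaves, so it is a flow. It vanishes on at least one more leaf than $w_i$, so the process stops, with $\mu=\sum_ip_i\mathbf 1_{\tau_i}$. Choosing $\tau_i$ with probability $p_i$ therefore satisfies (2). The $p_i$ are non-increasing, since the $w_i$ are.

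Fix $r\ge0$ and put $y=e^{-r}$. We bound the total of the weights smaller than $y$. If there are any, let $p_i$ be the first, so that their total is $|w_i|$. By (5), some policy $\pi$ has $w_i(h)<y$ for all $h\in\mathcal H(\pi)$.

If such a leaf has $\mu(h)\ge y$, it has been reduced at an earlier stage, and by at least $y$. So

$$w_i(h)\le\min\{y,\ \mu(h)-y\}\le\mu(h)\min\{\tfrac12,\ e^{\iota(h)-r}\}.$$

Let $\xi\ge0$ be an independent random variable with $\mathbb P(\xi>d)=\min\{\frac12,e^{-d}\}$ for $d\ge0$. We have shown that $w_i(h)\le\mu(h)\,\mathbb P(\xi>r-\iota(h))$. This also holds when $\mu(h)<y$, as the probability is then $1$. Summing by (4),

$$\sum_{j:\,-\ln p_j>r}p_j\le\mathbb P_\pi\big(\iota(h_m)>r-\xi\big)\le\mathbb E\,V_m(r-\xi).$$

Integrate over $r\ge0$. The left side gives $-\sum_jp_j\ln p_j\ge I_m$. Since $V_m=1$ on the negative axis, the right side gives $G_m+\mathbb E\xi$, and $\mathbb E\xi=(1+\ln2)/2$. ∎

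### 5.1 Growth in ergodic environments

**Definition 3 (Ergodic environment).** Suppose each history has a *mode* $q(h)$ in a finite set $Q$, such that $q(hao)$ is a function of $(q(h),a,o)$, and

$$\mu(hao)=\mu(h)\,p(o\mid q(h),a)$$

for fixed distributions $p(\cdot\mid q,a)$. The environment is ergodic if every *rule* $f:Q\to\mathcal A$ makes the modes an irreducible Markov chain.

This includes ergodic Markov decision processes, with the states as modes. It also includes all memoryless channels, with a single mode. Below, $q'$ is the mode following a pair $(q,a)$, and one-step expectations are conditional on that pair.

We use the average-reward optimality equation (Puterman, 1994, Section 8.4). Given non-empty sets of allowed actions and a reward $\rho(q,a)$, there are a number $g$ and a function $b$ with

$$\max_{a\text{ allowed}}\big[\rho(q,a)+\mathbb E\,b(q')-b(q)\big]=g\qquad\text{for all }q.\tag{6}$$

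Average (6) against the stationary distribution of a rule, which has full support. This shows that $g$ is the largest stationary mean of $\rho$, and that a rule achieves it exactly when it attains the maximum at every $q$.

Take $g$ and $b$ for the reward $\rho(q,a)=H(p(\cdot\mid q,a))$, with all actions allowed. Put

$$Y=-\ln p(o\mid q,a)-g+b(q')-b(q),\qquad M_n=Y_1+\dots+Y_n,$$

where $Y_t$ is the value of $Y$ on turn $t$. Then $Y$ is bounded, and $\mathbb EY=-\delta(q,a)\le0$. Call an action *tight* at $q$ if $\delta(q,a)=0$, and *loose* otherwise. The rules using only tight actions are those that learn at the maximal rate $g$. Telescoping gives

$$\iota(h_m)=gm+M_m+O(1),\qquad L_m=gm+O(1).\tag{7}$$

For a tight rule $f$, let

$$\sigma_f^2=\lim_n\frac{\mathbb E_fM_n^2}{n},\qquad\kappa_f=\lim_n\frac{\mathbb E_fM_n^3}{n}.$$

The first limit is the stationary mean of $\mathbb EY^2$. The second is needed only in case 2 below, where it will be shown to exist. Let $\sigma_\pm$ and $\kappa_\pm$ be the largest and smallest values over tight rules.

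**Theorem 2.** *Let $\mu$ be ergodic.*

1. *If $\sigma_+>\sigma_-$, then*
$$D_m=2\varphi(0)\,(\sigma_+-\sigma_-)\sqrt m+o(\sqrt m).$$
2. *If $\sigma_+=\sigma_-=\sigma>0$, then*
$$D_m=\frac{\varphi(1)\,(\kappa_+-\kappa_-)}{3\sigma^2}\ln m+O(1).$$
3. *If $\sigma_+=0$, then $D_m=O(1)$.*

*In particular, $D_m$ is bounded whenever only one rule learns at the maximal rate.*

The limiting control problem in case 1 is that of McNamara (1983), which Wagner et al. (2020) used for coding with feedback. The logarithm in case 2 is related to the rate $\ln n/\sqrt n$ that Bolthausen (1982) found in the martingale central limit theorem. The modes are handled by perturbed test functions, in the manner of Evans (1989).

*Proof.* Constants $C$ depend only on $\mu$, and may change from line to line.

**Reduction to a control problem.** Let

$$W_n(q,x)=\max_\pi\mathbb P_\pi(x+M_n>0\mid q_0=q).$$

This is non-decreasing in $x$, and satisfies

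$$W_0(q,x)=\mathbf 1_{x>0},\qquad W_n(q,x)=\max_a\mathbb E\,W_{n-1}(q',x+Y).\tag{8}$$

The process $M_n$ is always a supermartingale, and is a martingale under tight actions. So Azuma's inequality gives

$$|W_n(q,x)-\mathbf 1_{x>0}|\le e^{-x^2/(Cn)}.\tag{9}$$

Put $J_n(q)=\int_{\mathbb R}(W_n(q,x)-\mathbf 1_{x>0})\,dx$. By (7), $V_m(r)$ lies between the two numbers $\sum_o\mu(o)W_m(q(o),gm-r\pm C)$. Theorem 1 now gives

$$D_m=\sum_o\mu(o)J_m(q(o))+O(1),$$

so it suffices to estimate $J_n$.

One more tool is needed. Let $\rho$ be a reward whose stationary means under tight rules have extremes $\rho_\pm$. Apply (6) on tight actions to $\rho$ and to $-\rho$, obtaining functions $b_+$ and $b_-$. Define the *corrector* of $\rho$ as $\Gamma(q,\lambda)=|\lambda|\,b_{\pm}(q)$, where $\pm$ is the sign of $\lambda$. It is Lipschitz in $\lambda$, and

$$\max_{a\text{ tight}}\big[\lambda\rho(q,a)+\mathbb E\,\Gamma(q',\lambda)-\Gamma(q,\lambda)\big]=\max\{\lambda\rho_+,\lambda\rho_-\}.\tag{10}$$

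**Case 1.** Fix a small $\varepsilon>0$, and put $\alpha=\sigma_+$ and $\beta=\sigma_-+\varepsilon<\alpha$. Let $\Psi_\varepsilon$ be the distribution function with density

$$\frac2{\alpha+\beta}\varphi(z/\alpha)\quad(z\le0),\qquad\frac2{\alpha+\beta}\varphi(z/\beta)\quad(z>0).$$

Its second derivative is Lipschitz. Put $u(t,x)=\Psi_\varepsilon(x/\sqrt t)$. For $x\le0$ we have $u_{xx}\ge0$ and $u_t=\frac12\alpha^2u_{xx}$. For $x\ge0$ we have $-C/(\beta t)\le u_{xx}\le0$ and $u_t=\frac12\beta^2u_{xx}$. Since $\beta^2-\sigma_-^2\le2\varepsilon\beta$,

$$\big|u_t-\tfrac12\max\{\sigma_+^2u_{xx},\sigma_-^2u_{xx}\}\big|\le C\varepsilon/t.$$

Let $\Gamma$ be the corrector of $\mathbb EY^2$, and put $U(t,q,x)=u+\Gamma(q,u_{xx}/2)$. By Taylor's formula, the increment $\mathbb E\,U(t-1,q',x+Y)-U(t,q,x)$ equals

$$-\delta u_x-u_t+\tfrac12u_{xx}\mathbb EY^2+\mathbb E\,\Gamma(q',u_{xx}/2)-\Gamma(q,u_{xx}/2)+O_\varepsilon(t^{-3/2}).$$

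By (10), its maximum over tight actions has absolute value at most $C\varepsilon/t+O_\varepsilon(t^{-3/2})$. For a loose action it is at most $O_\varepsilon(1/t)$, since $u_x\ge0$.

Fix $z$. Apply Azuma's inequality to the martingale $M_n+\sum_{t\le n}\delta(q_{t-1},a_t)$. Uniformly over policies, the probability of using more than $n^{2/3}$ loose actions and still having $z\sqrt n+M_n>0$ is $o(1)$. So, at a cost of $o(1)$ in $W_n(q,z\sqrt n)$, we may restrict to policies that use at most $n^{2/3}$ of them.

At $t=\lceil\varepsilon n\rceil$, (9) and the tails of $\Psi_\varepsilon$ give, for all $q$ and $x$,

$$u(t,x-2\varepsilon^{1/3}\sqrt n)-\omega\le W_t(q,x)\le u(t,x+2\varepsilon^{1/3}\sqrt n)+\omega,$$

where $\omega=\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Sum the increments of $U$ from time $n$ down to this $t$, starting at $x=(z\pm2\varepsilon^{1/3})\sqrt n$. Use any restricted policy for the upper bound, and the maximising tight actions for the lower bound. Loose actions contribute at most $O_\varepsilon(n^{-1/3})$. Hence all limit points of $W_n(q,z\sqrt n)$ lie between the two numbers

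$$\Psi_\varepsilon(z\pm2\varepsilon^{1/3})\pm\big(\omega+C\varepsilon\ln(1/\varepsilon)\big).$$

Let $\varepsilon\to0$. The densities are uniformly bounded, so $W_n(q,z\sqrt n)\to\Psi_0(z)$. If $\sigma_-=0$, the density of $\Psi_0$ is read as zero for $z>0$. By (9) and dominated convergence,

$$\frac{J_n(q)}{\sqrt n}\to\int(\Psi_0(z)-\mathbf 1_{z>0})\,dz=2\varphi(0)(\sigma_+-\sigma_-).$$

**Case 2.** Dividing $Y$ by $\sigma$ divides $J_n$ by $\sigma$ and $\kappa_f$ by $\sigma^3$, so assume $\sigma=1$. We will trap $W_n$ between two explicit functions whose integrals differ by $O(1)$.

*Step 1: the third moment.* Every tight rule is optimal for the reward $\mathbb EY^2$ on tight actions. So (6) gives a function $c$ with

$$\mathbb E\big[Y^2+c(q')-c(q)\big]=1\qquad\text{for every tight pair }(q,a).\tag{11}$$

Put $k(q,a)=\mathbb E[Y^3+3Yc(q')]$. Under tight actions, (11) shows that

$$M_n^3+3M_n\big(c(q_n)-n\big)-\sum_{t\le n}k(q_{t-1},a_t)$$

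is a martingale. Since $\mathbb EM_n=0$ and $\mathbb E|M_n|=O(\sqrt n)$, the limit $\kappa_f$ exists and is the stationary mean of $k$. Let $\Gamma$ now be the corrector of $k$.

*Step 2: the two functions.* Write $\langle z\rangle=1+|z|$, and set

$$\lambda(z)=\frac{z^2-1}6,\qquad\psi=\max\{\lambda\kappa_+,\lambda\kappa_-\},\qquad\gamma=\int\psi\varphi=\frac{\varphi(1)(\kappa_+-\kappa_-)}3.$$

The last equality uses $\int\lambda\varphi=0$ and $\int_1^\infty(z^2-1)\varphi=\varphi(1)$. The goal is $J_n=\gamma\ln n+O(1)$.

Define $A$ by $A(0)=0$ and $A'(z)=2\varphi(z)^{-1}\int_z^\infty(\psi-\gamma)\varphi$. It is even, and $(zA'-A'')/2=\psi-\gamma$. We have $A'=O(\langle z\rangle)$, so $A$ and $A''$ are $O(\langle z\rangle^2)$. Also $A''$ is locally Lipschitz, with derivative $O(\langle z\rangle^3)$.

Let $B(z)=z^{16}-K$, with $K$ so large that

$$\chi(z):=-\tfrac14B+\tfrac12(zB'-B'')=\tfrac{31}4z^{16}-120z^{14}+\tfrac K4\ \ge\ 1+z^{16}.$$

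From now on $z=x/\sqrt t$. Define

$$\begin{aligned}
R^\pm(t,z)&=t^{-1/2}\big(\gamma\ln t+A(z)\big)\pm t^{-3/4}B(z),\\
F^\pm(t,x)&=\Phi(z)+\varphi(z)R^\pm(t,z),\\
U^\pm(t,q,x)&=F^\pm+\tfrac12c(q)F^\pm_{xx}+t^{-3/2}\varphi(z)\,\Gamma(q,\lambda(z)).
\end{aligned}$$

The operator $\partial_t-\frac12\partial_x^2$ annihilates $\Phi(z)$. For any exponent $j$ and twice differentiable $P$, it sends $t^{-j}\varphi(z)P(z)$ to $t^{-j-1}\varphi(z)[(\frac12-j)P+\frac12(zP'-P'')]$. Hence

$$F_t^\pm-\tfrac12F_{xx}^\pm=\varphi(z)\big[t^{-3/2}\psi(z)\pm t^{-7/4}\chi(z)\big].\tag{12}$$

Call $|z|\le2t^{1/20}$ the *window* and $|z|\le t^{1/20}$ the *core*. All estimates below are uniform, for large $t$. In the window, differentiation gives

$$|F_t^\pm|+|F_{xx}^\pm|+|U^\pm-F^\pm|\le Ct^{-17/20}\varphi(z),\tag{13}$$

and consequently

$$U^\pm=\Phi(z)+\varphi(z)\big(\pm t^{-3/4}z^{16}+O(t^{-2/5})\big).\tag{14}$$

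A step from $(t,x)$ in the core to $(t-1,x+Y)$ changes $z$ by $O(t^{-1/2})$. It therefore stays in the window, and changes $\varphi(z)$ and $\langle z\rangle$ by bounded factors. Write

$$\Delta_a^\pm=\mathbb E\,U^\pm(t-1,q',x+Y)-U^\pm(t,q,x).$$

*Step 3: tight actions in the core.* Expand first in $x$ and then in $t$, using $\mathbb EY=0$ and (11). Take the $\Phi(z)$ part of $F^\pm$ to third order in $x$, and the rest to second order. The first two terms of $U^\pm$ then contribute

$$-F_t^\pm+\tfrac12F_{xx}^\pm+\tfrac16k(q,a)\,\partial_x^3\Phi(z)$$

to $\Delta_a^\pm$, where $\frac16\partial_x^3\Phi(z)=t^{-3/2}\lambda(z)\varphi(z)$.

The remainders from $\Phi$, from $\gamma\ln t+A$, and from $B$ are at most $C\varphi(z)$ times, respectively,

$$t^{-2}\langle z\rangle^3,\qquad t^{-2}\langle z\rangle^5\ln t,\qquad t^{-9/4}\langle z\rangle^{19}.$$

Since $\Gamma$ is Lipschitz, freezing $(t,x)$ in the last term of $U^\pm$ costs at most $Ct^{-2}\langle z\rangle^3\varphi(z)$. In the core, all these errors are $o(t^{-7/4}\chi\varphi)$. By (12),

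$$\Delta_a^\pm=t^{-3/2}\varphi\cdot\big[\lambda k(q,a)+\mathbb E\,\Gamma(q',\lambda)-\Gamma(q,\lambda)-\psi\big]\mp(1+o(1))\,t^{-7/4}\chi\varphi.$$

By (10), the bracket has maximum zero over tight actions. So $\Delta_a^+\le0$ for every tight action, and $\Delta_a^-\ge0$ for at least one.

*Step 4: loose actions in the core.* We show that $\Delta_a^+\le0$ for these too, wherever $U^+<1$. By (13),

$$\Delta_a^+=-\delta(q,a)F_x^++O(t^{-17/20}\varphi),\qquad F_x^+=t^{-1/2}\varphi\cdot(1-zR^++R_z^+).$$

For $z\le0$, the contribution of $B$ to the last bracket is

$$t^{-3/4}\big(|z|^{17}-K|z|-16|z|^{15}\big)\ge-Ct^{-3/4}.$$

The rest of $R^+$ contributes $o(1)$, so the bracket is at least $1/2$.

For $z>0$, the assumption $U^+<1$ and (13) give $R^+\le(1-\Phi)/\varphi+Ct^{-17/20}$. Also $R_z^+\ge-Ct^{-9/20}$, and

$$1-z\,\frac{1-\Phi(z)}{\varphi(z)}=\int_0^\infty y\,e^{-zy-y^2/2}\,dy\ge\frac1{C\langle z\rangle^2}.$$

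So the bracket is at least $t^{-1/10}/C$.

In both cases $F_x^+\ge t^{-3/5}\varphi/C$. There are finitely many loose pairs, each with $\delta>0$, so $\Delta_a^+\le0$ for large $t$.

*Step 5: a tail bound.* For tight pairs and small $|\theta|$, (11) gives

$$\mathbb E\exp\big(\theta Y+\tfrac12\theta^2(c(q')-c(q))\big)\le\exp\big(\tfrac12\theta^2+C|\theta|^3\big).$$

This also holds for loose pairs and small $\theta\ge0$, since the left side is then $1-\delta\theta+O(\theta^2)\le1$.

Iterate, and apply Markov's inequality with $\theta=-x/t$. Use an arbitrary policy when $x\le0$, and a tight rule when $x>0$. In the window $t|\theta|^3=o(1)$, so

$$|W_n(q,x)-\mathbf 1_{x>0}|\le C\varphi(z)\qquad\text{for all }n\le t.\tag{15}$$

*Step 6: comparison.* Fix a large integer $t_0$, and put $\ell=3t_0^{11/20}$. We claim that, for integers $t\ge t_0$ and throughout the window,

$$U^-(t,q,x)\le W_{t-t_0}(q,x+\ell),\qquad W_{t-t_0}(q,x-\ell)\le U^+(t,q,x).\tag{16}$$

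At $t=t_0$, this says $U^-\le1$ and $U^+\ge0$. Both follow from (14), because $\min\{\Phi,1-\Phi\}\ge\varphi/(C\langle z\rangle)$.

Outside the core, $t^{-3/4}z^{16}\ge t^{1/20}$. So (14) and (15) give $U^-\le W_{t-t_0}(q,x)\le U^+$, and (16) follows by monotonicity in $x$.

Inside the core, use induction on $t$ and the recursion (8). The first inequality follows from the action with $\Delta_a^-\ge0$. The second is trivial where $U^+\ge1$. Elsewhere it follows from $\Delta_a^+\le0$ for all $a$. This proves (16).

Finally, subtract $\mathbf 1_{x>0}$ from (16) and integrate over the window. The function $\Phi(z)-\mathbf 1_{x>0}$ is odd, and contributes nothing. The term $\varphi R^\pm$ contributes $\gamma\ln t+O(1)$, and $U^\pm-F^\pm$ contributes $o(1)$ by (13). By (9), the terms involving $W$ give $J_{t-t_0}(q)\pm\ell+o(1)$. Thus $J_n(q)=\gamma\ln n+O(1)$.

**Case 3.** Every tight pair is used with positive stationary probability by some tight rule, so it has $Y=0$ almost surely. For a small fixed $\theta>0$, all pairs then satisfy $\mathbb Ee^{\theta Y}\le1$. Hence $W_n=1$ for $x>0$, and $W_n\le e^{\theta x}$ for $x\le0$. So $0\le J_n\le1/\theta$. ∎

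### 5.2 Growth in general environments

Given a probabilistic finite automaton with rational probabilities, it is undecidable whether some word is accepted with probability greater than $1/2$ (Paz, 1971; see also Gimbert and Oualhadj, 2010). Together with Theorem 1, this limits how far Theorem 2 can be extended.

**Theorem 3.** *No algorithm distinguishes the rational POMDPs with $D_m=O(1)$ from those with $\liminf D_m/m>0$.*

*Proof.* Work in bits, with $m\ge2$. Given an automaton, build an environment whose first action chooses between two branches.

The first branch shows a fair coin. On every later turn, it shows two fair bits if the coin was heads, and a blank otherwise. Its surprise is $1$ or $2m-1$, with equal probability.

In the second branch, the agent feeds letters to the automaton and sees blanks. It may stop at any time, and is then told whether the automaton accepts. On every later turn, it sees one fair bit after acceptance, and a blank after rejection. The expected surprise here is at most $m$, so $L_m=m$.

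Suppose a word of length $j$ is accepted with probability $p>1/2$. Then $V_m(r)\ge p$ for $r<m-j-2$, and $V_m(r)\ge1/2$ for $r<2m-1$. Theorem 1 gives $D_m\ge(p-\frac12)m-O(1)$.

Suppose there is no such word. Then a rejection has surprise at most $1$, so $V_m(r)\le1/2$ for $r\ge1$. A surprise above $r\ge2m$ requires an acceptance of probability below $2^{m-r}$, so $V_m(r)\le2^{m-r}$ there. Hence $G_m\le m+O(1)$, and Theorem 1 gives $D_m=O(1)$. ∎

Thus every POMDP has its unlearnable information pinned down to within $1.23$ bits at each horizon, though no algorithm can tell in general whether it stays bounded.
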